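\documentclass[final]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\M}{{\mathbb M}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cO}{{\mathcal O}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[Higher-order evolution equations and dimension]{Convex optimization via higher-order in time evolution equations: beyond the third order, convergence depends on the dimension}
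\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider autonomous evolution equations $P(\frac{d}{dt})u+\nabla f(Q(\frac{d}{dt})u)=0$, where $P,Q$ are polynomials and $f$ is the function to minimize. Up to the third order, convergence on a class of smooth strongly convex functions is decided by the quadratic functions of one variable. We show that, for higher orders, every dimension is a threshold. Given $d\geq1$ and $0<\mu_0<L_0\leq L$, we construct an equation of order $2d+3$ which minimizes every convex coercive function on $\R^d$ with an $L$-Lipschitz gradient, and which has a nonconstant periodic trajectory for a function on $\R^{d+1}$ whose Hessian lies between $\mu_0$ and $L_0$. The order $2d+2$ suffices for a suitable interval of curvatures. As a consequence, the O'Shea--Zames--Falb test can underestimate the stability range of a scalar fourth-order equation by an arbitrary factor. This disproves Carrasco's conjecture in continuous time. The same test is shown to be exact in infinite dimension. The construction of order $2d+3$ carries over to explicit multistep gradient algorithms.
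\end{abstract}

\maketitle

In what follows, $\cH\neq\{0\}$ denotes a real Hilbert space with norm $|\cdot|$, and $D=d/dt$. For $0<\mu<L$, the class $\cF_{\mu,L}(\cH)$ consists of the $\mu$-strongly convex functions on $\cH$ whose gradient is $L$-Lipschitz. A polynomial is Hurwitz if its roots have negative real parts. We write $\M$ for the mean value of a $2\pi$-periodic function of $t$. On a torus, integrals and Fourier coefficients refer to the Haar probability measure.

\section{Introduction of the higher-order dynamic (HOGES)}

This paper is about the asymptotic behavior of the higher-order gradient evolution system
\begin{equation*}
{\rm (HOGES)}\qquad P(D)u(t)+\nabla f\big(Q(D)u(t)\big)=0 .
\end{equation*}
Here $P$ and $Q$ are real polynomials with $\deg Q<\deg P=n$, $P(0)=0$ and $Q(0)=1$, so that the equilibria are the critical points of $f$. All our gradients are Lipschitz continuous, hence the trajectories exist for all times.

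Third-order dynamics for convex optimization were proposed by Attouch, Chbani and Riahi \cite{ACR1,ACR2}. For a $\mu$-strongly convex function, they prove in \cite{ACR2} the exponential convergence of the trajectories of
\begin{equation}\label{acr}
\dddot u+3\sqrt\mu\,\ddot u+2\mu\dot u+\sqrt\mu\,\nabla f\Big(u+\frac1{\sqrt\mu}\dot u\Big)=0 .
\end{equation}
Their proof uses the fact that $Q$ divides $P$, which reduces \eqref{acr} to a second-order equation. Like the other Lyapunov analyses of this theory, it is valid in every Hilbert space. To design equations of higher order, one has to know which pairs $(P,Q)$ minimize all the functions of a class, and on which functions this can be tested.

We say that (HOGES) is \emph{exponentially convergent} on $\cF_{\mu,L}(\cH)$ if there are $C,c>0$ such that
$$
|X(t)|\leq Ce^{-ct}|X(0)|\quad(t\geq0),\qquad X=(u-x^*,\dot u,\dots,u^{(n-1)}),
$$
for every $f\in\cF_{\mu,L}(\cH)$, with minimizer $x^*$, and every trajectory $u$.

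Our main result, Theorem \ref{main}, is that this property can be lost by adding a single variable. Given $d\geq1$ and $0<\mu_0<L_0\leq L$, we construct an equation of order $2d+3$,
$$
P(D)u+\nabla f(u+\beta\dot u)=0,
$$
which is exponentially convergent on $\cF_{\mu,L}(\R^d)$ for every $\mu\in\,]0,L[$, and which has a nonconstant periodic trajectory for some $f\in\cF_{\mu_0,L_0}(\R^{d+1})$. The gradient enters it in the same way as in \eqref{acr}. The interval $[\mu_0,L_0]$ can be as short, and $L$ as large, as we wish. With the order $2d+2$ and $\beta=0$, we obtain the same threshold for a suitable interval of curvatures. Thus the dimension already matters at the fourth order. It does not matter at the third (Theorem \ref{three}).

The equations (HOGES) appear in the work of Muehlebach and Jordan \cite{MJ} on lower bounds in continuous time. In control theory they are known as Lur'e systems, and the earlier results closest to ours come from there.
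\begin{itemize}
\item For $\cH=\R$, Kalman \cite{Kal} conjectured that it is enough to test the quadratic functions. This is true for $n\leq3$, see Barabanov \cite{Bar}, and false for $n\geq4$, see \cite{Fit,Bar,BL}.

\item The multiplier test of O'Shea \cite{OS} and Zames--Falb \cite{ZF} is a sufficient condition for convergence. It contains the Popov and circle criteria, and it applies to gradients in every dimension \cite{SK}. Since the work of Lessard, Recht and Packard \cite{LRP}, it has been a standard tool for optimization algorithms.

\item Carrasco's conjecture states that this test is also necessary for $\cH=\R$, see \cite{CTH,WCH,HCZ}. In discrete time, the test is exact when the dimension is unrestricted, see Kharitenko--Scherer \cite{KS}, and \cite{PT} for exact rates. We also recall, without having checked it, the announcement by Kharitenko in 2026 of a discrete-time counterexample to the conjecture. We claim no priority for that fact.
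\end{itemize}
Theorem \ref{scalar} shows that in continuous time the conjecture fails by an arbitrarily large factor, at the fourth order. Theorem \ref{main} shows that no finite dimension can replace $\R$ in it. The two dimension-free results of Section \ref{sec:free} are counterparts of \cite{KS} and \cite{Bar}. We include short proofs of them, because they locate the main result exactly.

Let us describe the construction. We couple $d+1$ weakly damped oscillators through $\nabla f$. Their energies have alternating signs, so that a resonance can feed all of them at once, as in Cherry's classical example \cite{Ch}. Their frequencies satisfy one integer relation with coefficients of size $N$, and any other relation is negligible. The frequency relations which obstruct multipliers are studied in \cite{JL,HCZ}. The new point is that the strength of the resonance depends on the dimension. A function of $d+1$ variables with bounded Hessian can follow the $d+1$ phases, and supplies a power of order $1/N$. A function of $d$ variables is constant along a family of curves of the torus of phases, and supplies only $o(1/N)$. We choose the damping between these two values.

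\section{Convergence results}\label{sec:main}

The main theorem reads as follows.

\begin{Theorem}\label{main}
Let $d\geq1$ be an integer, and let $0<\mu_0<L_0\leq L$.

\medskip

a) There exist $\beta>0$ and a real polynomial $P$ of degree $2d+3$, with $P(0)=0$, such that the equation
\begin{equation}\label{eqa}
P(D)u+\nabla f(u+\beta\dot u)=0
\end{equation}
has the following properties.
\begin{itemize}
\item[$(i)$] If $f:\R^d\to\R$ is bounded from below and $\nabla f$ is $L$-Lipschitz, then $\nabla f(u(t))\to0$ as $t\to+\infty$, for every trajectory.
\item[$(ii)$] If moreover $f$ is convex and coercive, then $f(u(t))-\min f=\cO(1/t)$.
\item[$(iii)$] It is exponentially convergent on $\cF_{\mu,L}(\R^d)$ for every $\mu\in\,]0,L[$.
\item[$(iv)$] It has a nonconstant $2\pi$-periodic trajectory for some $\cC^\infty$ function $f\in\cF_{\mu_0,L_0}(\R^{d+1})$.
\end{itemize}

b) There exist $\Lambda>L$ and a real polynomial $P$ of degree $2d+2$, with $P(0)=0$, such that the equation
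\begin{equation}\label{eqb}
P(D)u+\nabla f(u)=0
\end{equation}
has the following properties.
\begin{itemize}
\item[$(v)$] It is exponentially convergent on $\cF_{\Lambda-L,\Lambda+L}(\R^d)$.
\item[$(vi)$] It has a nonconstant $2\pi$-periodic trajectory for some $\cC^\infty$ function $f\in\cF_{\Lambda+\mu_0,\Lambda+L_0}(\R^{d+1})$.
\end{itemize}
\end{Theorem}

The proof occupies the rest of this section. We set $m=d+1$ and $\T^m=(\R/2\pi\Z)^m$.

\subsection{A resonance of high order}

In this subsection the constants depend only on $m$. For an integer $N\geq1$, define $r\in\Z^m$ by
$$
r_k=(-1)^k(N+1)\quad(k<m),\qquad r_m=(-1)^mN .
$$
Its entries are coprime. Let $\Gamma=\{\theta\in\T^m: e^{ir\cdot\theta}=1\}$. For a smooth function $F$ on $\T^m$,
\begin{equation}\label{poisson}
\int_\Gamma F=\sum_{j\in\Z}\widehat F(jr).
\end{equation}

\begin{Lemma}\label{freq}
There are integers $0<\omega_1<\dots<\omega_m$ such that, for every Lipschitz function $F:\T^m\to\R$,
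\begin{equation}\label{equi}
\Big|\M F(\omega t)-\int_\Gamma F\Big|\leq\frac{{\rm Lip}(F)}{N^2},\qquad \omega=(\omega_1,\dots,\omega_m).
\end{equation}
\end{Lemma}

\begin{proof}
The closure of the open cone $\{0<\omega_1<\dots<\omega_m\}$ contains $(0,\dots,0,1)$ and $(0,\dots,0,1,1)$. The scalar products of these two vectors with $r$ have opposite signs. Hence the cone meets the hyperplane $r^\perp$.

Given $J$, choose a rational point $\omega$ of this intersection such that $r'\cdot\omega\neq0$ for the finitely many $r'\in\Z^m\setminus\Z r$ with $|r'|\leq J$. This is possible because no such $r'$ is parallel to $r$. After scaling, $\omega\in\Z^m$. The probability measures $F\mapsto\M F(\omega t)$ and $F\mapsto\int_\Gamma F$ then have the same Fourier coefficients of order at most $J$. As $J\to+\infty$, the first one converges weakly to the second. By Ascoli's theorem, this convergence is uniform on the $1$-Lipschitz functions.
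\end{proof}

For each $N$ we fix such frequencies. The next lemma is the key point of the paper. For $z_1,\dots,z_m\in\C^d$, set
$$
Y(\theta)=\sum_{k=1}^m\re\big(e^{i\theta_k}z_k\big)\in\R^d .
$$

\begin{Lemma}\label{low}
Let $\tau_N$ be the supremum of
$$
\big|\M\langle\nabla f(Y(\omega t)),\partial_kY(\omega t)\rangle\big|
$$
over all $k\leq m$, all $z_1,\dots,z_m\in\C^d$ with $\sum_l|z_l|^2=1$, and all $f:\R^d\to\R$ such that $\nabla f$ is $1$-Lipschitz and $\nabla f(0)=0$. Then $N\tau_N\to0$ as $N\to+\infty$.
\end{Lemma}

\begin{proof}
By mollification we may assume that $f$ is smooth. Set $F=f\circ Y$, so that the quantity to estimate is $\M\,\partial_kF(\omega t)$. The second derivatives of $F$ are bounded by a constant $C$. By \eqref{equi}, it is enough to prove that $N\int_\Gamma\partial_kF\to0$ uniformly. Set
$$
\Phi=\partial_k^2F=\langle\nabla^2f(Y)\partial_kY,\partial_kY\rangle+\langle\nabla f(Y),\partial_k^2Y\rangle .
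$$
The function $\partial_kF$ has mean zero on $\T^m$, and $|r_k|\geq N$. So \eqref{poisson} and Bessel's inequality give, for every integer $J\geq1$,
$$
N\Big|\int_\Gamma\partial_kF\Big|\leq\sum_{j\neq0}\frac{|\widehat\Phi(jr)|}{|j|}\leq2J\sup_{j\neq0}|\widehat\Phi(jr)|+\frac C{\sqrt J}.
$$
It remains to show that $\sup_{j\neq0}|\widehat\Phi(jr)|\to0$, uniformly in $f$ and $z$. We have no bound on the third derivatives of $f$, so we integrate by parts along the level sets of $Y$.

Since $m=d+1$, we can define a vector field $\Xi$ on $\T^m$ by the $d\times d$ minors
$$
\Xi_l=(-1)^l\det\big(\partial_pY\big)_{p\neq l},\qquad l=1,\dots,m .
$$
The field $\Xi$ depends polynomially on the real and imaginary parts of $z$. It is not identically zero when $z_1,\dots,z_d$ is the canonical basis of $\R^d$. By density and continuity we may therefore assume that $\Xi\not\equiv0$. Multiplying $\Xi$ by a constant, we assume that $\sum_l\|\Xi_l\|_{L^2}^2=1$. We use three facts.
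\begin{itemize}
\item The $\Xi_l$ are trigonometric polynomials of degree at most one in each variable. So they are bounded by $C$, and so are their first derivatives.
\item By Cramer's rule, $\sum_l\Xi_l\,\partial_lY=0$. So $\Xi\cdot\nabla$ annihilates every function of $Y$, and the formula for $\Phi$ gives $|\Xi\cdot\nabla\Phi|\leq C$.
\item The vector $\partial_lY$ depends only on $\theta_l$ and has mean zero. So $\Xi_l$ does not depend on $\theta_l$, while $\Xi_p$ has mean zero in $\theta_l$ for $p\neq l$. Consequently ${\rm div}\,\Xi=0$, and the $\Xi_l$ are pairwise orthogonal in $L^2$.
\end{itemize}
Set $\xi=\Xi\cdot r/N$. By orthogonality, $1\leq\|\xi\|_{L^2}\leq2$. Thus $\xi$ belongs to a compact set $\mathcal K$ of nonzero trigonometric polynomials, which does not depend on $N$, $f$, $z$. For $\varrho>0$ and $j\neq0$, we have
$$
e^{-ijr\cdot\theta}=\frac{i}{jN}\,\frac{\xi}{\xi^2+\varrho}\;\Xi\cdot\nabla e^{-ijr\cdot\theta}+\frac{\varrho}{\xi^2+\varrho}\,e^{-ijr\cdot\theta}.
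$$
Multiply by $\Phi$, and integrate the first term by parts. This gives
$$
|\widehat\Phi(jr)|\leq\frac{C_\varrho}{N}+C\sup_{\xi\in\mathcal K}\int_{\T^m}\frac{\varrho}{\xi^2+\varrho}.
$$
The zero set of each $\xi\in\mathcal K$ is negligible. So the last integral decreases to $0$ as $\varrho\downarrow0$, uniformly on $\mathcal K$ by Dini's theorem. Let $N\to+\infty$, and then $\varrho\to0$.
\end{proof}

With one more variable, the order $1/N$ is reached. Choose $\theta^0\in\R^m$ with $r\cdot\theta^0=-\pi/2$, and set
$$
\theta_k(t)=\theta_k^0+\omega_kt,\qquad v^0(t)=\big(\cos\theta_1(t),\dots,\cos\theta_m(t)\big)\in\R^m .
$$

\begin{Lemma}\label{high}
There are a constant $C_1\geq1$ and functions $\psi=\psi_N\in\cC^\infty_c(\R^m)$ such that $|\nabla\psi|\leq C_1/N$, $\|\nabla^2\psi\|\leq C_1$, and, as $N\to+\infty$,
$$
(-1)^k\im\M\big[\partial_k\psi(v^0(t))\,e^{-i\theta_k(t)}\big]=\frac{2+o(1)}N,\qquad k=1,\dots,m .
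$$
\end{Lemma}

\begin{proof}
Fix $\chi\in\cC_c^\infty(]-1,1[)$ such that the Fourier coefficients $\chi_j$ of $\chi\circ\cos$ satisfy $\chi_0=2$. Set
$$
\psi(x)=\frac1{N^2}\prod_{l=1}^m\chi(x_l)\cos(r_l\arccos x_l),
$$
and $\psi=0$ outside $[-1,1]^m$. The bounds on the derivatives are clear. Let $\Psi(\theta)=\psi(\cos\theta_1,\dots,\cos\theta_m)$. The imaginary part to compute is $\M\,\partial_k\Psi(\theta^0+\omega t)$. By \eqref{poisson} and \eqref{equi}, it equals
$$
\sum_{j\in\Z}ijr_k\widehat\Psi(jr)e^{-ij\pi/2}+\cO(N^{-2}),\qquad
\widehat\Psi(jr)=\frac1{N^2}\prod_{l=1}^m\frac{\chi_{(j-1)r_l}+\chi_{(j+1)r_l}}2 .
$$
The sequence $(\chi_j)$ decreases rapidly. So the terms $j=\pm1$ contribute $(2+o(1))r_k/N^2$, and the others contribute $o(1/N)$.
\end{proof}

\subsection{Construction of the equations}

Choose $\lambda_1,\dots,\lambda_m$ and $\delta>0$ such that the intervals $[\lambda_k-\delta,\lambda_k+\delta]$ are disjoint and contained in $[\mu_0,L_0]$. Set $\eta=\delta/(2C_1^2)$, and
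$$
f_0(x)=\frac12\sum_{k=1}^m\lambda_kx_k^2+\eta\psi(x),\qquad
c_k^0=\lambda_k+2\eta\,\M\big[\partial_k\psi(v^0)e^{-i\theta_k}\big].
$$
Then $f_0\in\cF_{\mu_0,L_0}(\R^m)$. By Lemmas \ref{low} and \ref{high}, we can fix $N$ so large that, for all $k$,
\begin{equation}\label{choiceN}
4mL\tau_N\leq\frac\eta N,\qquad(-1)^k\im c_k^0>\frac{3\eta}N,\qquad|c_k^0-\lambda_k|+\frac\eta N<\delta .
\end{equation}
Consider the compact set
$$
\cA=\big\{a\in\C^m:\ |a_k|\leq2L\ \text{ and }\ (-1)^k\im a_k\geq\eta/N\ \text{ for all }k\big\}.
$$
For $a\in\C^m$, let $I_a$ be the real polynomial of degree less than $2m$ such that $I_a(i\omega_k)=a_k$ for all $k$. For $\epsilon>0$, set
$$
\Pi(s)=\prod_{k=1}^m(s^2+\omega_k^2),\qquad R=\frac1\epsilon\Pi-I_a,\qquad\Lambda=R(0).
$$
Both parts of the theorem come from the system
\begin{equation}\label{system}
R(D)y+\nabla f(u+y)=0,\qquad\dot u=\gamma y .
\end{equation}
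For $\gamma>0$, this is \eqref{eqa} with $\beta=1/\gamma$ and $P(s)=\beta sR(s)$. For $\gamma=0$ and $u=0$, this is \eqref{eqb} for the unknown $y$, the polynomial $P=R-\Lambda$ and the function $f+\frac\Lambda2|\cdot|^2$.

We shall choose $\epsilon$, then $\gamma$, and finally $a\in\cA$. For this reason, the estimates below are uniform with respect to $a\in\cA$. From now on, $\epsilon$ is so small that
\begin{equation}\label{large}
\Lambda>0\qquad\text{and}\qquad|R(ij)|\geq6L\quad\text{for all }j\in\Z\setminus\{\pm\omega_1,\dots,\pm\omega_m\}.
\end{equation}
This is possible because $\Pi(0)>0$ and, for these $j$, $|\Pi(ij)|\geq1$ and $I_a(ij)/\Pi(ij)$ is bounded. In particular $\Lambda\geq6L$.

\subsection{Lyapunov analysis in dimension $d$}\label{sec:lyap}

Let $f:\R^d\to\R$ have an $L$-Lipschitz gradient. Write $\mathbf y=(y,\dot y,\dots,y^{(2m-1)})$.

\begin{Lemma}\label{inner}
For $\epsilon$ small enough, there are $C,c>0$, independent of $a\in\cA$ and of $f$, with the following property. If $\nabla f(0)=0$ and $R(D)y+\nabla f(y)=0$, then $|\mathbf y(t)|\leq Ce^{-ct}|\mathbf y(0)|$ for all $t\geq0$.
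\end{Lemma}

\begin{proof}
The equation reads $\Pi(D)y=\epsilon b$, where $b=I_a(D)y-\nabla f(y)$. Since the $\omega_k$ are increasing, $1/\Pi'(i\omega_k)=i(-1)^k/w_k$ with $w_k>0$. Set
$$
z_k=\frac{2}{\Pi'(i\omega_k)}\,\Pi_k(D)y\in\C^d,\qquad\Pi_k(s)=\frac{\Pi(s)}{s-i\omega_k}.
$$
By Lagrange interpolation, $I(D)y=\sum_k\re(I(i\omega_k)z_k)$ for every real polynomial $I$ of degree less than $2m$. In particular $\mathbf y\mapsto z$ is an isomorphism, and
$$
\dot z_k=i\omega_kz_k+\frac{2i(-1)^k\epsilon}{w_k}\,b,\qquad b=\sum_l\re(a_lz_l)-\nabla f\Big(\sum_l\re z_l\Big).
$$
The energy $E=\sum_kw_k|z_k|^2$ satisfies
$$
\dot E=-4\epsilon\sum_k(-1)^k\langle b,\re(iz_k)\rangle .
$$
Let $\zeta^2=\sum_k|z_k(0)|^2$. By Gronwall's lemma, $z_k(t)=e^{i\omega_kt}z_k(0)+\cO(\epsilon\zeta)$ on $[0,2\pi]$. Insert this in $\dot E$, and integrate. With $Y$ built on $z(0)$, we get
\begin{align*}
\frac{E(2\pi)-E(0)}{2\pi}={}&-2\epsilon\sum_k(-1)^k\im a_k\,|z_k(0)|^2\\
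&+4\epsilon\sum_k(-1)^k\,\M\langle\nabla f(Y(\omega t)),\partial_kY(\omega t)\rangle+\cO(\epsilon^2\zeta^2).
\end{align*}
The first term is at most $-2\epsilon\eta\zeta^2/N$. Lemma \ref{low}, applied to $x\mapsto f(\zeta x)/(L\zeta^2)$, bounds the second one by $4\epsilon mL\tau_N\zeta^2\leq\epsilon\eta\zeta^2/N$. So, for small $\epsilon$,
$$
E(2\pi)\leq E(0)-\epsilon\eta\zeta^2/N .
$$
Since $E(0)\leq\zeta^2\max_kw_k$, the result follows by iteration.
\end{proof}

We now fix $\epsilon$. If $F\in\cF_{\Lambda-L,\Lambda+L}(\R^d)$ has minimizer $0$, then $F-\frac\Lambda2|\cdot|^2$ has an $L$-Lipschitz gradient which vanishes at $0$. By translation, Lemma \ref{inner} proves $(v)$ for every $a\in\cA$.

\medskip

We turn to the case $0<\gamma\leq1$, with $f$ bounded from below. Since $\Lambda\geq2L$, the equation
$$
\Lambda y+\nabla f(u+y)=0
$$
has a unique solution $y=y_*(u)$, and $y_*$ is $1$-Lipschitz. From $|\nabla f(u)+\Lambda y_*|\leq L|y_*|$ we deduce
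\begin{equation}\label{ystar}
\langle\nabla f(u),y_*\rangle\leq-L|y_*|^2,\qquad L|y_*|\leq|\nabla f(u)|\leq(\Lambda+L)|y_*| .
\end{equation}
Our Lyapunov function is
$$
\cE=f(u)-\inf f+S^2,\qquad\text{where }\ S=\big|\mathbf y-(y_*(u),0,\dots,0)\big|.
$$
Set also $g=|y_*(u)|$. When $u$ is frozen in the first equation of \eqref{system}, Lemma \ref{inner} applies to $y-y_*(u)$. So there is $T\in2\pi\mathbb N$ such that the frozen equation divides $S$ by at least $2$ in time $T$.

Consider now a solution of \eqref{system} on $[0,T]$, and let $S,g$ denote the initial values. The constants below do not depend on $\gamma$, $a$, $f$. The vector field of the first-order system satisfied by $(u,\mathbf y)$ is Lipschitz, and its norm at the initial point is $\cO(S+g)$. By Gronwall's lemma, $y(t)=\cO(S+g)$, hence
\begin{equation}\label{move}
|u(t)-u(0)|\leq C\gamma(S+g)\qquad(0\leq t\leq T).
\end{equation}
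By Gronwall's lemma again, $\mathbf y$ stays within $C\gamma(S+g)$ of the frozen solution. Therefore
$$
S(T)\leq\frac S2+C\gamma(S+g),\qquad u(T)-u(0)=\gamma Ty_*(u(0))+\cO(\gamma S+\gamma^2g).
$$
With the descent lemma and \eqref{ystar}, this gives
$$
\cE(T)-\cE(0)\leq-\gamma TLg^2-\frac12S^2+C\gamma gS+C\gamma^2(S^2+g^2).
$$
Note that $C\gamma gS\leq\frac14S^2+C^2\gamma^2g^2$. So we can fix $\gamma\in\,]0,1]$, with $\gamma\leq\eta/(2NL)$, and $c>0$ such that
\begin{equation}\label{descent}
\cE_{j+1}\leq\cE_j-c\,(S_j^2+g_j^2)\qquad(j\geq0),
\end{equation}
where the index $j$ refers to the time $jT$. We deduce the first three assertions, for every $a\in\cA$.

$(i)$ By \eqref{descent}, $S_j$ and $g_j$ tend to $0$. Then \eqref{ystar} and \eqref{move} give $\nabla f(u(t))\to0$.

$(ii)$ The sequences $u(jT)$ and $S_j$ are bounded. By convexity and \eqref{ystar}, $\cE_j\leq C(S_j+g_j)$, where $C$ now depends on the trajectory. So $\cE_{j+1}\leq\cE_j-c'\cE_j^2$, which gives $\cE_j=\cO(1/j)$. For $t\in[jT,(j+1)T]$, the inequalities \eqref{ystar}, \eqref{move} and \eqref{descent} give $f(u(t))-\min f\leq\cE_j+C(S_j^2+g_j^2)\leq C'\cE_j$.

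$(iii)$ On $\cF_{\mu,L}(\R^d)$, the quantities $g^2$, $|u-x^*|^2$ and $f(u)-\min f$ are comparable, uniformly in $f$. Since $X=(u-x^*,\gamma\mathbf y)$, so are $\cE$, $S^2+g^2$ and $|X|^2$. Thus \eqref{descent} gives the exponential convergence.

\subsection{A periodic trajectory in dimension $d+1$}\label{sec:per}

Let $\gamma$ be either $0$ or the value fixed above. We look for $a\in\cA$ such that \eqref{system}, with $f=f_0$, has a periodic solution. Let
$$
\mathcal D=\{c\in\C^m:\ |c_k-c_k^0|\leq\eta/N\text{ for all }k\}.
$$
For $c\in\mathcal D$, set $a_k=c_k(1+\gamma/(i\omega_k))$. By \eqref{choiceN}, we have $|c_k-\lambda_k|<\delta$, $|c_k|\leq L$ and $(-1)^k\im c_k>2\eta/N$. Since $|a_k-c_k|\leq\eta/(2N)$, the point $a$ is interior to $\cA$. In terms of the Fourier coefficients of $v=u+y$, the system \eqref{system} becomes
\begin{equation}\label{balance}
(Z(j)+\lambda_l)\,\widehat{v_l}(j)+\eta\,\widehat{\partial_l\psi(v)}(j)=0\qquad(j\in\Z,\ 1\leq l\leq m),
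\end{equation}
where
$$
Z(j)=R(ij)\,\frac{ij}{ij+\gamma}\quad\text{if }\gamma>0,\qquad Z(j)=R(ij)\quad\text{if }\gamma=0 .
$$
By construction, $Z(\omega_k)=-c_k$ and $Z(-j)=\overline{Z(j)}$. We claim that
\begin{equation}\label{nonres}
|Z(j)+\lambda_l|\geq\delta\qquad\text{whenever }j\neq\pm\omega_l .
\end{equation}
For $j=\pm\omega_k$ with $k\neq l$, this follows from $|\lambda_l-\lambda_k|\geq2\delta$. For $j=0$ and $\gamma>0$, it follows from $Z(0)=0$. In all the other cases, \eqref{large} gives $|Z(j)|\geq3L$.

Let $K_c$ be the operator on $L^2(\T;\R^m)$ which multiplies the $j$-th Fourier coefficient of the $l$-th component by $1/(Z(j)+\lambda_l)$ if $j\neq\pm\omega_l$, and by $0$ otherwise. Its norm is at most $1/\delta$. It depends continuously on $c$, because $|Z(j)|\to+\infty$ uniformly in $c$ as $|j|\to+\infty$. The map
$$
v\mapsto v^0-\eta K_c\nabla\psi(v)
$$
is a contraction, with ratio $\eta C_1/\delta\leq1/2$. Its fixed point $v^c$ is continuous in $c$, and $\|v^c-v^0\|_{L^2}\leq\eta C_1/(\delta N)$.

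The function $v^c$ satisfies all the equations \eqref{balance} with $j\neq\pm\omega_l$. Since $\widehat{v^c_k}(\omega_k)=e^{i\theta_k^0}/2$, the remaining ones read
\begin{equation}\label{brouwer}
c_k=\lambda_k+2\eta\,\M\big[\partial_k\psi(v^c)e^{-i\theta_k}\big],\qquad k=1,\dots,m .
\end{equation}
The right-hand side is continuous in $c$, and its distance to $c_k^0$ is at most
$$
2\eta C_1\|v^c-v^0\|_{L^2}\leq\frac{2\eta^2C_1^2}{\delta N}=\frac\eta N .
$$
By Brouwer's theorem, \eqref{brouwer} has a solution $c\in\mathcal D$. This determines $a$.

Let $u$ be the periodic solution of $u+\dot u/\gamma=v^c$ if $\gamma>0$, and let $u=0$ if $\gamma=0$. Set $y=v^c-u$. Then $(u,y)$ solves \eqref{system} in the sense of distributions, and it is smooth by the usual bootstrap. The function $v^c$ is not constant. This proves $(iv)$ when $\gamma>0$, and $(vi)$ when $\gamma=0$. Theorem \ref{main} is proved. \qed

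\begin{remark}
By adding a quadratic function of further variables, we see that the equations of Theorem \ref{main} converge in all dimensions up to $d$, and fail in all larger ones. No argument which is valid in every Hilbert space can therefore establish their convergence on $\R^d$.
\end{remark}

\begin{remark}
For convex $f$, the point $u+y_*(u)$ is ${\rm prox}_{f/\Lambda}(u)$. So, in dimension $d$, equation \eqref{eqa} approximately follows the steepest descent of a Moreau envelope of $f$, at a slow pace. We make no claim about its speed.
\end{remark}

\section{The dimension-free case}\label{sec:free}

We return to a general equation (HOGES). Fix $0<\mu<L$, and set
$$
A=P+\mu Q,\qquad B=P+LQ,\qquad W(\omega)=B(i\omega)\overline{A(i\omega)}\quad(\omega\in\R).
$$
A \emph{multiplier} is a function $M_\nu(\omega)=1-\int e^{i\omega\tau}d\nu(\tau)$, where $\nu$ is a nonnegative measure on $\R$ of mass at most $1$. It is the symbol of the operator $M_\nu q=q-\int q(\cdot+\tau)\,d\nu(\tau)$.

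Let us recall why multipliers are useful. Take $f\in\cF_{\mu,L}(\cH)$ with $f(0)=0$ and $\nabla f(0)=0$. Along a curve $v(t)$, set
$$
p=\nabla f(v)-\mu v,\quad q=Lv-\nabla f(v),\quad\phi=(L-\mu)\Big(f(v)-\frac\mu2|v|^2\Big)-\frac12|p|^2 .
$$
The function $h=f-\frac\mu2|\cdot|^2$ is convex with an $(L-\mu)$-Lipschitz gradient, so
$$
h(x')\geq h(x)+\langle\nabla h(x),x'-x\rangle+\frac{|\nabla h(x')-\nabla h(x)|^2}{2(L-\mu)} .
$$
Taking $x,x'$ among $v(t)$, $v(t+\tau)$ and $0$, we obtain
$$
\langle p(t),q(t)-q(t+\tau)\rangle\geq\phi(t)-\phi(t+\tau),\qquad0\leq\phi\leq\langle p,q\rangle .
$$
Consequently
\begin{equation}\label{iqc}
\int\langle p,M_\nu q\rangle\,dt\geq0,
\end{equation}
where the integral is over $\R$ if $v\in L^2(\R;\cH)$, and over a period if $v$ is continuous and periodic.

\subsection{An exact criterion in infinite dimension}

We call \emph{obstruction} a nonzero, nonnegative measure $\sigma$ on $]0,+\infty[$ such that $\int(1+\omega^2)^nd\sigma<+\infty$ and
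\begin{equation}\label{obs}
\int\re\big[(1-e^{i\omega\tau})W(\omega)\big]\,d\sigma(\omega)\leq0\qquad\text{for all }\tau\in\R .
\end{equation}

\begin{Theorem}\label{hilbert}
Let $\cH$ be infinite-dimensional. The following assertions are equivalent.
\begin{itemize}
\item[$(i)$] For every $f\in\cF_{\mu,L}(\cH)$, every trajectory of {\rm(HOGES)} converges in norm to the minimizer.
\item[$(ii)$] $A$ is Hurwitz, and there is no obstruction.
\item[$(iii)$] $A$ is Hurwitz, and $\re(M_\nu W)>0$ on $\R$ for some multiplier with $\nu$ absolutely continuous.
\item[$(iv)$] {\rm(HOGES)} is exponentially convergent on $\cF_{\mu,L}(\cH')$ for every Hilbert space $\cH'$.
\end{itemize}
\end{Theorem}

\begin{proof}
$(i)\Rightarrow(ii)$. The function $\frac\mu2|\cdot|^2$ shows that $A$ is Hurwitz. Suppose that $\sigma$ is an obstruction. Identify the separable real Hilbert space $L^2(\sigma;\C)$ with a subspace of $\cH$. The curve $u(t)=(\omega\mapsto e^{i\omega t})$ is of class $\cC^n$. Set $p=-A(D)u$ and $q=B(D)u$. Then \eqref{obs} means that $\langle p(t),q(t+\tau)-q(t)\rangle\leq0$ for all $t,\tau$.

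Let $\Omega$ be the closed convex hull of $q(\R)/(L-\mu)$. By the last inequality, the projection of $v=Q(D)u=(p+q)/(L-\mu)$ on $\Omega$ is $q/(L-\mu)$. As in \cite{GTD}, we take
$$
f(x)=\frac\mu2|x|^2+\frac{L-\mu}2\dist(x,\Omega)^2 .
$$
This function belongs to $\cF_{\mu,L}(\cH)$, and $\nabla f(v)=\mu v+p=-P(D)u$. So $u$ is a trajectory. It has no limit, since it is not constant and $|u(t+\tau)-u(t)|$ does not depend on $t$.

\medskip

$(ii)\Rightarrow(iii)$. For absolutely continuous $\nu$, the functions $\varphi_\nu=\re(M_\nu W)/(1+\omega^2)^n$ are even, and have a common positive limit at infinity. They form a convex subset of $\cC([0,+\infty])$. Suppose that none of them is positive everywhere. By the Hahn--Banach theorem, there is a probability measure $\sigma_0$ on $[0,+\infty]$ such that $\int\varphi_\nu\,d\sigma_0\leq0$ for all these $\nu$.

Since $W(0)=\mu L>0$, the choice $\nu=0$ shows that $\sigma_0(]0,+\infty[)>0$. When $\nu$ has mass $1$, we have $\varphi_\nu(0)=0$, so the integral over $]0,+\infty[$ is also nonpositive. Let $\nu$ tend to the Dirac mass at $\tau$. We find that $(1+\omega^2)^{-n}\sigma_0$, restricted to $]0,+\infty[$, is an obstruction.

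\medskip

$(iii)\Rightarrow(iv)$. This is the Zames--Falb theorem, and we follow the continuation argument of \cite{MR}. Assume that $x^*=0$ and $f(0)=0$. For $u\in H^n(\R;\cH')$, set $v=Q(D)u$ and $e=P(D)u+\nabla f(v)$. Then $p=e-A(D)u$ and $q=B(D)u-e$. We have $\re(M_\nu W)\geq c(1+\omega^2)^n$. So \eqref{iqc} and Plancherel's theorem give
$$
c'\|u\|_{H^n}^2\leq\int\langle A(D)u,M_\nu B(D)u\rangle\,dt\leq C\|e\|_{L^2}\big(\|u\|_{H^n}+\|e\|_{L^2}\big).
$$
Hence $\|u\|_{H^n}\leq K\|e\|_{L^2}$, with $K$ independent of $f$.

Say that $f$ is \emph{good} if, for each $e\in L^2(\R_+)$, the solution of $P(D)u+\nabla f(Q(D)u)=e$ with zero initial data belongs to $H^n(\R_+)$. For a good $f$, truncation of $e$ gives $\|u\|_{H^n(0,T)}\leq K\|e\|_{L^2(0,T)}$ for all $T$ and all $e\in L^2_{\rm loc}$. Suppose that $|\nabla\tilde f(x)-\nabla f(x)|\leq\varrho|x|$ for all $x$, where $\varrho$ is small in terms of $K$ and $Q$. Moving this difference into $e$, we get the same bound for $\tilde f$ with $2K$, so $\tilde f$ is good. The function $\frac\mu2|\cdot|^2$ is good because $A$ is Hurwitz. Following the segment from it to $f$ in finitely many steps, we see that $f$ is good.

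Now let $u$ be a trajectory. Multiply it by a smooth function equal to $0$ for $t\leq0$ and to $1$ for $t\geq1$. The corresponding $e$ is supported in $[0,1]$, and is bounded by $C|X(0)|$. Hence $\int_0^\infty|X|^2\,dt\leq K_1|X(0)|^2$. So $|X(t)|\leq\frac12|X(0)|$ for some $t\in[1,1+4K_1]$. Iteration and Gronwall's lemma give $(iv)$. Finally, $(iv)$ implies $(i)$.
\end{proof}

\subsection{Case $n\leq3$}

The next result extends Barabanov's theorem \cite{Bar} to Hilbert spaces. That multipliers suffice at the third order is known, see \cite{CTH}.

\begin{Theorem}\label{three}
Suppose that $n\leq3$, and let $\cH$ be arbitrary. Then {\rm(HOGES)} is exponentially convergent on $\cF_{\mu,L}(\cH)$ if and only if $P+\lambda Q$ is Hurwitz for all $\lambda\in[\mu,L]$.
\end{Theorem}

\begin{proof}
The functions $\frac\lambda2|\cdot|^2$ show that the condition is necessary. Assume that it holds. By Theorem \ref{hilbert}, we have to exclude an obstruction $\sigma$.

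Write $W=U(x)+i\omega V(x)$, where $x=\omega^2$ and $U,V$ are real polynomials. Multiply $W$, and divide $\sigma$, by a positive multiple of $(1+x)^{3-n}$. We may then assume that $U$ is monic of degree $3$, that $U(0)>0$, and that $\deg V\leq2$. If $W(\omega)$ were real and nonpositive, a convex combination of $A$ and $B$ would vanish at $i\omega$. Therefore
\begin{equation}\label{sign}
V(x)\neq0\quad\text{whenever }x>0\text{ and }U(x)\leq0 .
\end{equation}
The integrand in \eqref{obs} is $U(1-\cos\omega\tau)+\omega V\sin\omega\tau$. Adding the inequalities for $\tau$ and $-\tau$, we get $\int U(1-\cos\omega\tau)\,d\sigma\leq0$. We deduce that
\begin{equation}\label{moments}
\int U\,d\sigma\leq0,\qquad\int xU\,d\sigma\leq0,\qquad\int xV\,d\sigma=0 .
\end{equation}
The first relation follows by averaging in $\tau$. The second follows by dividing by $\tau^2$ and using Fatou's lemma, since $U$ is negative only on a bounded part of $\R_+$. The third expresses that the left-hand side of \eqref{obs} is maximal at $\tau=0$.

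If $U\geq0$ on $\R_+$, then $\sigma$ is carried by a double root of $U$, and there is at most one. The third relation then contradicts \eqref{sign}.

Otherwise, $U=(x+k)H$, where $k>0$ and $H=(x-x_1)(x-x_2)$ with $0<x_1<x_2$. The relations \eqref{moments} are invariant under $V\mapsto-V$. So, by \eqref{sign}, we may assume that $V\geq\varrho>0$ on $\{H\leq0\}$. The S-lemma \cite{PoT} states that if $H,G$ have degree at most $2$, $H$ takes a negative value, and $G\geq0$ on $\{H\leq0\}$, then $G+sH\geq0$ everywhere for some $s\geq0$. Hence $V+sH\geq\varrho$ on $\R$ for some $s\geq0$.

Set $k'=x_1x_2/k$ and $\kappa=k+k'+x_1+x_2$, so that $(x+k)(x+k')=H+\kappa x$. For $x>0$,
$$
s(x+k')U+\kappa xV=sH^2+\kappa x(V+sH)>0 .
$$
Integrating with respect to $\sigma$, we contradict \eqref{moments}.
\end{proof}

\section{The scalar case}

Let $G$ be a stable, strictly proper rational transfer function. Put it in negative feedback with a function $\varphi:\R\to\R$ such that $\varphi(0)=0$ and the slopes of $\varphi$ lie in $[0,k]$. The O'Shea--Zames--Falb test asks for a multiplier such that $\re[M_\nu(\omega)(1+kG(i\omega))]$ is bounded from below by a positive constant. Carrasco's conjecture asserts that, if there is no such multiplier, then the loop is not stable for all these $\varphi$. For $G=1/R$, the loop is the equation $R(D)y+\varphi(y)=0$.

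\begin{Theorem}\label{scalar}
For every $K\geq1$, there is a real Hurwitz polynomial $R$ of degree $4$ with the following properties.
\begin{itemize}
\item[$(i)$] For every $K$-Lipschitz function $\varphi:\R\to\R$ with $\varphi(0)=0$, the equation $R(D)y+\varphi(y)=0$ is globally exponentially stable, with constants independent of $\varphi$.
\item[$(ii)$] If $k\geq1$, no multiplier satisfies $\re[M_\nu(\omega)(1+k/R(i\omega))]>0$ for all $\omega\neq0$.
\end{itemize}
\end{Theorem}

\begin{proof}
Apply Theorem \ref{main} b) with $d=1$ and $(\mu_0,L_0,L)=(\frac12,1,K)$, and set $R=P+\Lambda$. Assertion $(v)$ gives $(i)$, and the case $\varphi=0$ shows that $R$ is Hurwitz.

Let $f$ and $u$ be given by $(vi)$, and translate them so that $x^*=0$. The function $f$ belongs to $\cF_{\Lambda,\Lambda+k}(\R^2)$. For this class, $A=R$, $B=R+k$ and $W(\omega)=|R(i\omega)|^2(1+k/R(i\omega))$. Along the trajectory, $p=-A(D)u$ and $q=B(D)u$. So \eqref{iqc} reads
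$$
\sum_{j\in\Z}\re\big[M_\nu(j)W(j)\big]\,|\widehat u(j)|^2\leq0 .
$$
The term $j=0$ is nonnegative, and $u$ is not constant. This proves $(ii)$.
\end{proof}

\begin{remark}
The conjecture is often stated in terms of the $L^2$ gain, and Theorem \ref{scalar} covers this form. Indeed, let the free equation divide $|\mathbf y|$ by at least $2$ in time $T$. With inputs $e$ added to the loop, Gronwall's lemma gives
$$
|\mathbf y((j+1)T)|\leq\tfrac12|\mathbf y(jT)|+C\|e\|_{L^2(jT,(j+1)T)} .
$$
So the gain is finite, uniformly in $\varphi$.
\end{remark}

\section{The discrete case}

The explicit temporal discretization of \eqref{eqa} is an algorithm with constant coefficients, and with one gradient evaluation per step.

\begin{Theorem}\label{discrete}
Let $d\geq1$, $0<\mu_0<L_0\leq L$ and $n=2d+3$. There are $s>0$, $\beta'>0$, and real numbers $\alpha_0,\dots,\alpha_{n-1}$ of sum $1$, such that the algorithm
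$$
u_{j+n}=\sum_{l=0}^{n-1}\alpha_lu_{j+l}-s\nabla f\big(u_j+\beta'(u_{j+1}-u_j)\big)
$$
satisfies the assertions $(i)$, $(ii)$, $(iii)$ of Theorem \ref{main}, with $j$ in place of $t$ and $X_j=(u_j-x^*,\dots,u_{j+n-1}-x^*)$. Moreover, it has a nonconstant periodic orbit for some $\cC^\infty$ function $f\in\cF_{\mu_0,L_0}(\R^{d+1})$.
\end{Theorem}

\begin{proof}
Keep $N$, $\epsilon$ and $\gamma>0$ as in Section \ref{sec:main}. Let $h=2\pi/J$, where $J$ is a large odd integer. Replacing $D$ by the forward difference $(u_{j+1}-u_j)/h$ in \eqref{system}, we get an algorithm of the stated form.

\medskip

(a) This algorithm is the explicit Euler scheme for the first-order system satisfied by $(u,\mathbf y)$. The vector field is Lipschitz, and its initial norm is $\cO(S+g)$. So the error of the scheme on $[0,T]$ is $\cO(h(S+g))$. By \eqref{ystar} and \eqref{move}, this changes $\cE(T)$ by $\cO(h(S^2+g^2))$. For small $h$, the estimates \eqref{move} and \eqref{descent} therefore persist with other constants, uniformly for $a\in\cA$. The three assertions follow as in Section \ref{sec:lyap}.

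\medskip

(b) We repeat Section \ref{sec:per} for $J$-periodic sequences, with $v^0$ sampled at the multiples of $h$. Define $c^0$ with the discrete mean. It tends to its former value as $h\to0$, so the strict inequalities in \eqref{choiceN} persist. The symbol becomes
$$
Z(j)=R(s_j)\frac{s_j}{s_j+\gamma},\qquad s_j=\frac{e^{ijh}-1}h,\qquad|j|<J/2 .
$$
The conditions $Z(\omega_k)=-c_k$ prescribe the values of $I_a$ at the points $s_{\pm\omega_k}$, which tend to $\pm i\omega_k$. They determine $a$ as a continuous function of $c\in\mathcal D$. This function converges uniformly to the former one, so $a\in\cA$ for small $h$.

It remains to check \eqref{nonres}. The cases $j=0$ and $j=\pm\omega_k$ are unchanged. Since $|s_j|\geq2|j|/\pi$, there is $j_0$, independent of $h$, such that $|Z(j)|\geq2L$ for $|j|\geq j_0$. For the finitely many other values of $j$, $Z(j)$ converges to its former value, whose modulus is at least $3L$. So \eqref{nonres} holds for small $h$. The contraction argument and Brouwer's theorem then apply without change, and give the periodic orbit.
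\end{proof}

\section{Conclusion, perspectives}

For autonomous gradient dynamics and smooth strongly convex functions, the third order is the last one at which convergence is independent of the dimension. Beyond it, multipliers still characterize the equations which converge in every Hilbert space. In a given finite dimension they miss other equations, and by an arbitrarily large margin. In particular, tests on functions of a few variables, even exhaustive ones, do not validate a dynamic of high order.

Several questions remain open. We do not know whether $2d+2$ is the least order which allows an unbounded gap between the dimensions $d$ and $d+1$, except for $d=1$. We have no exact criterion for convergence in a prescribed finite dimension. Finally, our equations were built to separate the dimensions, and they are slow. It would be interesting to use Lemma \ref{low} in the design of fast methods for functions of few variables.

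\end{document}
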